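# A Short Proof of the Consistency of ELCIC based on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information criterion ELCIC of Chen, Wang, Wu and Li (2022) evaluates an empirical likelihood at a plug-in estimator and adds the BIC penalty. Their main theorem states that it selects the true model with probability tending to one. We derive this theorem from one elementary inequality, which bounds the empirical likelihood on both sides through the least-squares regression of the constant 1 on the estimating functions. No Lagrange multiplier is solved for, bounded or expanded. The argument needs no assumption on over-fitted models and no trace condition, and it allows any penalty per parameter that diverges more slowly than $n^{1/2}$.

## 1. Introduction

Criteria such as BIC (Schwarz, 1978) compare models through a likelihood, but many models are specified only by estimating equations. Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) provides a substitute. Hong, Preston and Shum (2003) and Variyath, Chen and Abraham (2010) built selection criteria on it. Chen, Wang, Wu and Li (2022), henceforth CWWL, allowed the parameters to be estimated by an external method and proved that the resulting criterion, ELCIC, is consistent (their Theorem 4).

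Proofs of this kind follow a common plan; see Andrews (1999). The measure of fit must stay bounded under the true model and must outgrow the penalty under a misspecified one. For the first task, CWWL import a preliminary rate for the Lagrange multiplier from Owen (2001), linearize the multiplier equation, and expand the log likelihood. For the second, they combine the Borel–Cantelli lemma with a trial multiplier of the type used by Chen, Variyath and Abraham (2008).

Other routes to the first task are known. Hjort, McKeague and Van Keilegom (2009) give a general limit theorem for plug-in empirical likelihood. Peng and Schick (2013, Lemma 5.2) give a deterministic quadratic approximation, the closest earlier result to ours. Its proof establishes a convex hull condition and then bounds and expands the multiplier. Duchi, Glynn and Namkoong (2021) and Namkoong (2026) obtain quadratic approximations directly from the weights. These approximations are local, so misspecified models still need a separate argument.

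Here a single least-squares fit performs both tasks. Its residuals give an upper bound, and its fitted values give a lower bound that is valid for every sample. What remains is to estimate sample moments. Section 2 states the inequality and the consistency theorem, Section 3 examines the assumptions in two cases, and Section 4 compares the proofs. Both theorems are proved in full in the Supplementary Material below.

## 2. Methodology

### 2.1 Empirical Likelihood

Let $D_1,\dots,D_n$ be i.i.d. copies of $D$. A candidate model $M$ has a $p$-dimensional parameter $\gamma$, an estimating function $g(D,\gamma)\in\mathbb R^L$, and a plug-in estimator $\hat\gamma$. Write
$$
g_i=g(D_i,\hat\gamma),\qquad \bar g=\frac1n\sum_i g_i,\qquad S=\frac1n\sum_i g_ig_i^{\mathsf T}.
$$
Call weights $w_1,\dots,w_n\ge0$ *feasible* if $\sum_iw_i=1$ and $\sum_iw_ig_i=0$. Define
$$
l=l(M)=\inf_{w\text{ feasible}}\Big\{-\sum_i\log(nw_i)\Big\},\qquad
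\mathrm{ELCIC}(M)=2l(M)+p\log n, \tag{2.1}
$$
with $\inf\emptyset=\infty$. The familiar expression $\sum_i\log(1+\hat\lambda^{\mathsf T}g_i)$ is a formula for computing this infimum, and we shall not need it.

### 2.2 Least-Squares Bounds

Let $b$ be any minimizer of $\sum_i(1-b^{\mathsf T}g_i)^2$, and put
$$
u_i=b^{\mathsf T}g_i,\qquad T=\sum_iu_i^2,\qquad m=\max_i|u_i|.
$$
The normal equations, and their inner product with $b$, read
$$
\sum_i(1-u_i)g_i=0,\qquad \sum_iu_i=T. \tag{2.2}
$$
When $S$ is invertible, $b=S^{-1}\bar g$ and $T=n\bar g^{\mathsf T}S^{-1}\bar g$.

**Theorem 1.** *For arbitrary vectors $g_1,\dots,g_n$,*
$$
2l\ge\frac{T}{1+m},\qquad\text{and}\qquad 2l\le\frac{T}{1-m}\quad\text{if } m<1. \tag{2.3}
$$

The ingredients of Theorem 1 are known. The normalized residuals are the Euclidean likelihood weights (Owen, 2001). The lower bound combines weak duality with a logarithmic inequality familiar from Karmarkar (1984). Gupta, Sethi and Agrawal (2026) use that combination to obtain a similar lower bound for a scalar mean. Moreover, $T^{1/2}$ is the Newton decrement of the dual problem at zero, so (2.3) is a relative of the self-concordance bounds in Nesterov (2004, Section 4.1); see also Owen (2013). Our contribution is the two-sided form (2.3) and its use for model selection.

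### 2.3 Model Selection Consistency of ELCIC

The setting is that of CWWL. There are finitely many candidates, of fixed dimensions, including the true model $M_0$ with $p_0$ parameters. Every other candidate either contains $M_0$ and has $p>p_0$, or does not contain $M_0$ and is misspecified. We keep their numbering of the conditions. Their Condition 2 plays no part in the theorem.

**Condition 1** (Regularity). Under $M_0$, $Eg(D,\gamma_0)=0$ and $\Sigma=E\{g(D,\gamma_0)g(D,\gamma_0)^{\mathsf T}\}$ is positive definite. On a ball around $\gamma_0$, $g$ is differentiable in $\gamma$, and both $\|\partial g/\partial\gamma^{\mathsf T}\|$ and $\|g\|^3$ are at most $H(D)$, where $EH(D)<\infty$.

**Condition 3** (Moments under misspecification). For each misspecified model, $E\|g(D,\gamma)\|^2<\infty$ for $\gamma$ in a neighbourhood of the value $\gamma_*$ that its estimator targets.

**Condition 4** (Identifiability). In that neighbourhood, $Eg(D,\gamma)\ne0$.

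**Condition 5** (Rate of the estimator). Under $M_0$, $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.

Each of these is implied by its counterpart in CWWL. They also require second derivatives in Condition 1, moments of order $2+\delta$ in Condition 3, and a trace bound in Condition 5.

One convention must be made explicit. CWWL analyse a misspecified model at a fixed $\gamma$ and then apply the result at $\hat\gamma$. They thus take Conditions 3 and 4 to carry over to the value plugged in. We do the same, in the precise sense that
$$
\frac1n\sum_i\|g_i\|^2=O_p(1),\qquad \frac1{\|\bar g\|}=O_p(1). \tag{2.4}
$$
In their proof, these are the properties that make the Taylor remainder negligible and the leading term dominant. They hold in both of the following situations.

* **A fixed point of the neighbourhood is plugged in.** This is the case that CWWL argue. Then (2.4) follows from Conditions 3 and 4 by the law of large numbers, with nothing added.
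* **The estimator is random and the conditions hold uniformly.** Suppose that $P(\hat\gamma\in K)\to1$ for a compact subset $K$ of the neighbourhood, that $g(D,\cdot)$ is continuous on $K$, and that $E\sup_K\|g\|^2<\infty$. Markov's inequality gives the first half of (2.4). A function that is continuous on a compact parameter set and has an integrable envelope has a continuous mean, to which its sample mean converges uniformly in probability (Newey and McFadden, 1994, Lemma 2.4). Hence $\min_K\|Eg\|>0$, and the second half follows.

Some such convention is unavoidable. Case 2 in Section 3 shows that the theorem is false without one, even under the original conditions of CWWL.

**Theorem 2** (CWWL, Theorem 4). *Under Conditions 1, 3, 4 and 5, with Conditions 3 and 4 applying at the plug-in value as in (2.4),*
$$
P\Big[\min_{M\ne M_0}\mathrm{ELCIC}(M)>\mathrm{ELCIC}(M_0)\Big]\to1\qquad\text{as } n\to\infty.
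$$

## 3. Case Studies

The two cases below illustrate (2.4). Neither is used in the proofs.

**Case 1: Generalized linear models.** Take $g(D,\beta)=X\{Y-f(X^{\mathsf T}\beta)\}$, with omitted coefficients set to zero. Suppose that $f$ is continuous, $X$ is bounded and $EY^2<\infty$. If the estimator of a misspecified model converges in probability to $\beta_*$ with $Eg(D,\beta_*)\ne0$, then (2.4) holds with $K$ a small closed ball around $\beta_*$.

**Case 2: Conditions that hold only pointwise.** Let $D$ be uniform on $(0,1)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi=0$ outside $[-1/2,1/2]$. Set
$$
g(D,\gamma)=6D-\gamma-D^{-2}\psi\{(\gamma-D)/D^3\}.
$$
The last term vanishes unless $2\gamma/3\le D\le2\gamma$ and $|D-\gamma|\le4\gamma^3$. For fixed $\gamma>0$, its magnitude is therefore at most $9/(4\gamma^2)$, with mean at most $18\gamma$.

Let $M_0$ be the model $\gamma>2$, with $\gamma_0=3$ and estimator $6\bar D$. Let $M$ be the model $|\gamma|<0.1$, with $\gamma_*=0$. Under $M$, all moments of $g$ are finite and $Eg>1$ at every fixed $\gamma$. Thus all four conditions of CWWL hold pointwise.

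The sample mean of $g$ is positive at $\gamma=0$. At $\gamma=D_{(1)}=\min_iD_i=O_p(n^{-1})$ it is at most $6-1/(nD_{(1)}^2)$, which tends to $-\infty$ in probability. So, with probability tending to one, it has a root in $(0,D_{(1)})$. Take the smallest such root as the estimator under $M$, and take $0$ if there is none. When the root exists, uniform weights are feasible, so $\mathrm{ELCIC}(M)=\log n\le\mathrm{ELCIC}(M_0)$. The probability in Theorem 2 then tends to zero.

## 4. Discussion

The proof uses the logarithmic series, the arithmetic–geometric mean, Cauchy–Schwarz and mean value inequalities, Chebyshev's inequality, and the law of large numbers. Because feasible weights are written down explicitly, the convex hull argument and the whole analysis of the multiplier disappear. Because the lower bound is global, misspecified models need no Borel–Cantelli argument and no tuning exponent. Because $l\ge0$, over-fitted models need no analysis at all.

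The shorter argument also yields the main intermediate conclusions of CWWL. Under $M_0$ it shows that $T=O_p(1)$ and $m=o_p(1)$, so (2.3) gives $2l=n\bar g^{\mathsf T}\Sigma^{-1}\bar g+o_p(1)$. This is their Theorem 2 before $\bar g$ is linearized. Under misspecification it gives $n^{1/2}/l=O_p(1)$, which improves the rates $n^{1-c}\log n$, $1/2<c<1$, of their Theorem 3. Consequently the proof is unchanged if $\log n$ in (2.1) is replaced by any $a_n\to\infty$ with $a_n=o(n^{1/2})$.

## Supplementary Material

### S1. Technical Proofs

#### S1.1 Proof of Theorem 1

For $|x|<1$, the logarithmic series gives
$$
x-\log(1+x)\le\frac12\sum_{k\ge2}|x|^k=\frac{x^2}{2(1-|x|)}.
$$
Since $\sum_iu_i=\sum_iu_i^2=T$, it follows that
$$
\sum_i\log(1+su_i)\ge sT-\frac{s^2T}{2(1-|s|m)}\qquad\text{whenever } |s|m<1. \tag{S1.1}
$$

*Lower bound.* Take $s=1/(1+m)$, so that $1-sm=s$. For any feasible $w$ we have $\sum_iw_iu_i=0$. The nonnegative numbers $nw_i(1+su_i)$ therefore have average one, and hence product at most one. By (S1.1),
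$$
-\sum_i\log(nw_i)\ge\sum_i\log(1+su_i)\ge\frac{sT}2=\frac{T}{2(1+m)}.
$$

*Upper bound.* If $m<1$, the weights $w_i=(1-u_i)/(n-T)$ are positive and feasible by (2.2). By (S1.1) with $s=-1$,
$$
l\le n\log(1-T/n)-\sum_i\log(1-u_i)\le-T+T+\frac{T}{2(1-m)}.\qquad\blacksquare
$$

#### S1.2 Proof of Theorem 2

*The true model.* Put $g_i^0=g(D_i,\gamma_0)$ and $\bar H=n^{-1}\sum_iH(D_i)=O_p(1)$. With probability tending to one, $\hat\gamma$ lies in the ball of Condition 1, and then
$$
\frac1n\sum_i\|g_i-g_i^0\|\le\bar H\,\|\hat\gamma-\gamma_0\|=O_p(n^{-1/2}),\qquad
\max_i\big(\|g_i\|+\|g_i^0\|\big)\le2(n\bar H)^{1/3}=O_p(n^{1/3}).
$$
The $g_i^0$ are i.i.d. with mean zero and finite variance, so the first bound gives $\bar g=O_p(n^{-1/2})$. Since
$$
\|g_ig_i^{\mathsf T}-g_i^0g_i^{0\mathsf T}\|\le\|g_i-g_i^0\|\,\big(\|g_i\|+\|g_i^0\|\big),
$$
the two bounds together give $S=n^{-1}\sum_ig_i^0g_i^{0\mathsf T}+O_p(n^{-1/6})=\Sigma+o_p(1)$. Hence
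$$
b=S^{-1}\bar g=O_p(n^{-1/2}),\qquad T=nb^{\mathsf T}\bar g=O_p(1),\qquad m\le\|b\|\max_i\|g_i\|=o_p(1).
$$
The upper bound in Theorem 1 yields $l(M_0)=O_p(1)$.

*A misspecified model.* By (2.2) and the Cauchy–Schwarz inequality,
$$
n\|\bar g\|=\Big\|\sum_iu_ig_i\Big\|\le T^{1/2}\Big(\sum_i\|g_i\|^2\Big)^{1/2}.
$$
Since $m\le T^{1/2}$, the lower bound in Theorem 1 yields
$$
2l(M)\ge\frac{T}{1+T^{1/2}}\ge T^{1/2}-1\ge\frac{n^{1/2}\|\bar g\|}{\big(n^{-1}\sum_i\|g_i\|^2\big)^{1/2}}-1.
$$
By (2.4), $l(M)/\log n\to\infty$ in probability.

*Comparison.* For each $M\ne M_0$,
$$
\frac{\mathrm{ELCIC}(M)-\mathrm{ELCIC}(M_0)}{\log n}=\frac{2l(M)}{\log n}+p-p_0+o_p(1).
$$
If $p>p_0$, the right side is at least $1+o_p(1)$, because $l(M)\ge0$ by Theorem 1. Otherwise $M$ is misspecified, and the right side tends to infinity in probability. A union bound over the finitely many candidates completes the proof. $\blacksquare$
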